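\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathfrak C}
\newcommand{\sH}{\mathsf H}
\newcommand{\one}{\mathbf 1}
\newcommand{\rd}{\mathrm d}
\newcommand{\dta}{\Delta\tau}
\newcommand{\ve}{\varepsilon}

\title{Limits of Continuous-Time Policy Gradient with Controlled Diffusion:\\ An Exponential Flow with No Discrete Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For entropy-regularized control of diffusions, Hernandez, Qing, Zhou and Zhu proved that the policy gradient flow converges at rate $e^{-\lambda\tau}$. They also proved that its discretization converges geometrically, up to an error floor, when the step is below a problem-dependent threshold. We determine which parts of this theory can hold with constants that do not involve derivatives of the coefficients. We consider smooth problems with two actions, no drift, rewards bounded by one and ellipticity ratio at most $2000$, started from the uniform policy. In dimension $d\ge3$, the worst-case gap of the flow is of exact order $e^{-\lambda\tau}$. Explicit discretizations, however, have no rate at all. For every $N$ there is a problem on which natural policy gradient and soft policy iteration keep a gap of $1/(25\beta)$ for $N$ steps, where $\beta$ is the discount rate. On one fixed problem, their convergence can be made arbitrarily slow by choosing the initial distribution. We also show that the off-policy term in the error floor is sharp even when the on-policy error is arbitrarily small. All three lower bounds fail for periodic problems in dimension two.
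\end{abstract}

\section{Introduction}

Policy gradient methods in continuous time are often analyzed in two stages. One first proves convergence of a gradient flow on policies, and then treats the algorithm as a discretization of that flow. For discounted Markov decision processes (MDPs), the second stage costs little. Entropy-regularized natural policy gradient converges geometrically for every step size up to that of soft policy iteration, at a rate that does not depend on the transition kernel \cite{cen,lan}.

Hernandez, Qing, Zhou and Zhu \cite{HQZZ} carry out both stages for diffusions whose drift and covariance are controlled. Let $\lambda$ be the entropy weight and $\beta$ the discount rate, and let $\mathcal E$ be the optimality gap plus a weighted relative entropy to the optimal policy. Their Theorems 4.2 and 4.3 give
\begin{equation}\label{eq:source}
\mathcal E(\tau)\le e^{-\lambda\tau}\mathcal E(0),
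\qquad
\mathcal E_n\le(1-\lambda\dta)^n\mathcal E_0+\frac{2\ve_1}{\beta}+\frac{\ve_2}{\lambda\beta}
\quad\text{for }\dta\le\min\{\dta_0,1/\lambda\}.
\end{equation}
Here $\ve_2$ is a mean-square error under the current policy, and $\ve_1$ is a mean error under the unknown optimal policy.

The rate of the flow involves no regularity of the model. The threshold $\dta_0$, by contrast, depends on bounds for the Hessians of the value functions. One might expect uniform ellipticity to replace those bounds, because nondegenerate noise visits every region under every policy. For the same reason, one might expect $\ve_1$ to be controlled by $\ve_2$. We show that both expectations are false from dimension three on.

\subsection*{Our contribution}

We give three lower bounds, all from one construction. They hold for $d\ge3$ and all $\beta,\lambda>0$, on a class of smooth, bounded, uniformly elliptic problems with two actions.

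First, the flow exists globally on this class, and its worst-case gap is of exact order $e^{-\lambda\tau}$ (Theorem \ref{thm:flow}). The uniform exponent is therefore optimal, although each fixed periodic problem eventually converges at rate $e^{-2\lambda\tau}$.

Second, and this is the main result, no explicit discretization inherits any rate from the flow (Theorem \ref{thm:discrete}). Even with exact policy evaluation, the worst-case gap after any number of steps is at least $1/(25\beta)$. The trivial upper bound for the initial gap is $2/\beta$. The result covers adaptive and state-dependent steps, momentum, and soft policy iteration.

Third, the term $2\ve_1/\beta$ is sharp up to a factor $50$, however small $\ve_2$ is (Theorem \ref{thm:floor}). The example has an exact critic, a nondegenerate Fisher matrix and a policy class that contains the optimum.

Proposition \ref{prop:plane} shows that all three results need $d\ge3$. Our class places no uniform bound on derivatives of the coefficients, and it omits the large-discount condition of \cite{HQZZ}. The results thus delimit extensions of \eqref{eq:source} and do not contradict it; see Remark \ref{rem:scope}.

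\subsection*{Related work}

\paragraph{Policy flows.}
Exponential convergence of entropy-regularized flows is known for general MDPs \cite{KLSSZ} and for exit-time control \cite{SSZ}. The flow theorem in \cite{HQZZ} assumes that a global solution exists. We obtain existence by identifying the flow with a central path of regularized problems. This idea comes from \cite{ABB}, and was developed for MDPs in \cite{MCM,MC}.

\paragraph{Discrete updates with controlled diffusion.}
Policy iteration converges exponentially when only the drift is controlled \cite{KSS}. For controlled covariance, \cite{TWZ,miao} impose smallness or structural conditions. Deng, Wang, Yu and Zhang \cite{DWYZ} prove convergence of soft policy iteration on a finite horizon without such conditions. The closest result is that of Wang and Zhou \cite{WZ}, on an infinite horizon. They prove locally uniform convergence for locally Lipschitz coefficients, and an algebraic rate for globally Lipschitz coefficients with comparable covariances. Our problems satisfy the hypotheses of their convergence theorem and have comparable covariances. Hence that theorem cannot be given any rate, and the global Lipschitz hypothesis of their rate theorem cannot simply be dropped.

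\paragraph{Lower bounds for MDPs.}
Chains along which information travels slowly are a standard source of lower bounds for policy optimization \cite{AKLM,JPR}, and $\ve_1$ is a form of the transfer error of \cite{AKLM}. Our construction is also a chain. It cannot be obtained by copying an MDP example, since soft policy iteration has a uniform rate on MDPs with a fixed discount factor.

\paragraph{Nondivergence equations.}
Nadirashvili \cite{nad} and Safonov \cite{saf} showed that, for $d\ge3$, uniformly elliptic coefficients that are close in measure can have very different solutions. Lemma \ref{lem:gain} is a version of this phenomenon, which we prove directly. We amplify Hessians by rank-one splittings, as in \cite{CFM}. We follow Le, Sun and Tran \cite{LST} in keeping the Hessian indefinite and then choosing smooth coefficients that annihilate it. The new ingredient is a family of controlled regions, called gates. The advantage vanishes on them, yet the actions taken there decide whether a perturbation at small scales is amplified or damped.

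\section{Continuous-time control with two actions}\label{sec:setting}

Fix $\beta,\lambda>0$. The state space is $\R^d$, the action space is $\{-1,1\}$ with the uniform probability $\nu$ as reference measure, and the drift is zero. A problem is a pair $\cP=(\Sigma,r)$, with generators $\cL^av=\frac12\Sigma(\cdot,a):\nabla^2v$ and rewards $r^a=r(\cdot,a)$. The class $\cC_d(\Lambda)$ consists of the problems with $C^\infty$ coefficients such that
\[
I_d\preceq\tfrac12\Sigma(s,a)\preceq\Lambda I_d,\qquad |r(s,a)|\le1 .
\]
Periodic means $\mathbb Z^d$-periodic, and $Q=[0,1]^d$.

A policy has density $\pi(a|s)=1+ac(s)$ with respect to $\nu$, where $c=\tanh z$ and $z\in C^\infty(\R^d)$. The uniform policy is $z=0$. For $c\in[-1,1]$, let $\cL^c$ and $r^c$ be the affine interpolations of $\cL^{\pm1}$ and $r^{\pm1}$, and set
\[
h(c):=\int(1+ac)\log(1+ac)\,\nu(\rd a),\qquad 0\le h(c)\le|c|\log2 .
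\]
As in \cite{HQZZ}, the state follows the diffusion with generator $\cL^{c}$. The value $V^\pi$ is the unique bounded classical solution of
\begin{equation}\label{eq:eval}
\beta V^\pi-\cL^{c}V^\pi=r^{c}-\lambda h(c).
\end{equation}
Given an initial law $\rho_0$, the objective is $J[\pi]=\int V^\pi\rd\rho_0$, and $\rho^\pi$ is the normalized discounted occupancy measure. The optimal value $V^*$ is the solution $W_{1/\lambda}$ of the family of equations
\begin{equation}\label{eq:hjb}
\beta W_u=\max_{|c|\le1}\bigl\{\cL^cW_u+r^c-u^{-1}h(c)\bigr\},\qquad u>0 .
\end{equation}
Well-posedness of \eqref{eq:eval} and \eqref{eq:hjb} is recalled in Appendix \ref{app:tools}.

Define the action gap of a function $v$ by
\[
\Gamma[v]:=\tfrac12\bigl(r^1+\cL^1v-r^{-1}-\cL^{-1}v\bigr).
\]
The maximizer in \eqref{eq:hjb} is $\tanh(u\Gamma[W_u])$, so the optimal policy $\pi^*$ has $z^*=\Gamma[V^*]/\lambda$. The advantage is
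\[
A^\pi(\cdot,a)=r^a-\lambda\log\pi(a|\cdot)+\cL^aV^\pi-\beta V^\pi=(a-c)\bigl(\Gamma[V^\pi]-\lambda z\bigr).
\]
The flow $\partial_\tau\pi^\tau=A^{\pi^\tau}\pi^\tau$ and its exact discrete counterpart therefore read
\begin{align}
\partial_\tau z^\tau&=\Gamma[V^\tau]-\lambda z^\tau, & z^0&=0,\label{eq:flow}\\
z^{(n+1)}&=z^{(n)}+\dta_n\bigl(\Gamma[V^{(n)}]-\lambda z^{(n)}\bigr), & z^{(0)}&=0,\label{eq:npg}
\end{align}
where $V^\tau$ and $V^{(n)}$ are the values of the current policies. Update \eqref{eq:npg} is natural policy gradient, and $\dta_n=1/\lambda$ gives soft policy iteration. In \eqref{eq:flow} we require $z^\tau$ and $V^\tau$ to be continuous in $\tau\ge0$ with values in $C^0_{\rm loc}$ and $C^2_{\rm loc}$, respectively.

Our main lower bound applies to a much larger class of updates.

\begin{definition}[Explicit methods]\label{def:explicit}
A sequence of policies $\pi^{(0)},\dots,\pi^{(N)}$ is $M$-explicit if $\pi^{(0)}$ is uniform and, for every $n<N$,
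\begin{equation}\label{eq:explicit}
|c^{(n+1)}(s)|\le M_n(s)\max_{m\le n}\bigl|\Gamma[V^{(m)}](s)\bigr|,\qquad s\in\R^d,
\end{equation}
for some measurable $M_n\ge0$ with $\int_{x+Q}\log(1+M_n)\,\rd s\le M$ for all $x\in\mathbb Z^d$.
\end{definition}

Only the size of the update is restricted. If $0\le\dta_n\le1/\lambda$, then $\lambda z^{(n+1)}$ in \eqref{eq:npg} is a convex combination of $0$ and the past action gaps. The sequence is then $(1/\lambda)$-explicit for every $N$, however the steps are selected.

Smooth state-dependent steps $\dta_n\ge0$ with $\int_{x+Q}\dta_n\le H$ give $M=(1+\lambda)HN$, since one can take $1+M_n=\prod_{m\le n}(1+(1+\lambda)\dta_m)$. This includes steps weighted by an occupancy density. Momentum, multistep and explicit Runge--Kutta schemes with bounded coefficients are also covered, with each stage counted as an iterate.

\begin{remark}[Relation to the setting of \cite{HQZZ}]\label{rem:scope}
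The first $N$ steps of \eqref{eq:npg} are the parametrized update of \cite{HQZZ}, with zero critic and regression errors, for the log-linear class spanned by $z^*,\Gamma[V^{(0)}],\dots,\Gamma[V^{(N-1)}]$.

If $\rho_0$ has eight moments, periodic problems and policies satisfy Assumption 1 of \cite{HQZZ} except for its discount condition $2\nu_\pi+\kappa_\pi<\beta$. For zero drift, that condition bounds the Lipschitz constant of the closed-loop volatility by $\sqrt\beta$. It is used there to obtain regularity and integrability of $V^\pi$, which are automatic for smooth periodic data. We do not impose it.
\end{remark}

\paragraph{Overview.}
Section \ref{sec:family} describes the hard problems. Section \ref{sec:lower} states the lower bounds and the planar upper bounds, with proof sketches. Complete proofs are in the appendix.

\section{A family of hard problems}\label{sec:family}

Let $d\ge3$ and $\Lambda=2000$. Let $C_0=C_0(d,\Lambda,\beta)$ be the constant in the maximum principle \eqref{eq:abp-per}, and fix
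\[
\eta:=\frac1{100\beta(1+C_0)} .
\]
We build three sequences of functions on nested sets $\Omega_j$. Up to scaling, $U_L$ will be the value of the uniform policy. The function $G_L$ certifies that the action $1$ does much better. The function $Z_k$ certifies that a nearly uniform policy is insensitive to what happens in $\Omega_k$. Their Hessians on $\Omega_j$ are governed by the rates $9^j$, $7.5^j$ and $100^j$, respectively.

\begin{proposition}[The construction]\label{prop:medium}
There are closed periodic sets $\Omega_j$, smooth periodic functions $U_j,G_j,Z_j$ ($j\ge0$) and $f$, and a periodic Borel function $\psi\ge0$ with the following properties.
\begin{enumerate}
\item[(i)] $\Omega_{j+1}\subset\operatorname{int}\Omega_j$ and $|\Omega_j\cap Q|\to0$. Also $|f|\le4.5$ and $\|\psi\|_{L^d(Q)}\le\eta$.
\item[(ii)] $|U_j|,|G_j|,|Z_j|\le\eta$. For $k\ge j$ we have $U_k=U_j$ outside $\Omega_j$, and $U_j$ converges uniformly to a function $U_\infty$.
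\item[(iii)] For all $L>\ell\ge12$ there is a smooth periodic covariance $\Sigma_{\ell,L}$, with $I_d\preceq\frac12\Sigma_{\ell,L}\preceq2000I_d$, that does not depend on the action outside $\Omega_\ell$. Its generators satisfy
\begin{align}
\cL^aU_L&=-f+a\,9^L\chi\quad\text{for some }0\le\chi\le\one_{\Omega_{L-1}},\label{eq:U}\\
\cL^1\bigl(U_L-\tfrac14G_L\bigr)&\ge-f+\tfrac14-\psi,\label{eq:G}
\end{align}
and, for $\ell\le k\le L$, with $C_\ell$ independent of $k$ and $L$,
\begin{equation}\label{eq:Z}
|\cL^0U_k+f|\le6000\cdot9^k\one_{\Omega_k},\qquad
\cL^0Z_k\ge100^k\one_{\Omega_k}-\psi-C_\ell .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
On each box of $\Omega_j$, the Hessian of $U_j$ is $9^j\operatorname{diag}(m,1,-1)$ in three of the coordinates, with $|m|\le1$. Two rank-one splittings reproduce this form, nine times larger, on smaller boxes. The first splitting also creates gates, where the Hessian is $9^j\operatorname{diag}(0,1,-1)$. On a gate, the action multiplies the diffusivity in the last two directions, in which $U$ is harmonic. It therefore leaves the equation for $U$ unchanged, but it decides which of $G$ and $Z$ is a barrier.
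\end{proof}

Set $r_L:=\beta U_L+f$, so that $|r_L|\le4.51$. For $0<\kappa\le1/5$, let $\cP(\ell,L,\kappa)\in\cC_d(2000)$ be the problem with covariance $\Sigma_{\ell,L}$ and action-independent reward $\kappa r_L$. By \eqref{eq:U}, the uniform policy has value $\kappa U_L$ and advantage $a\kappa9^L\chi$.

\begin{lemma}[The uniform policy is far from optimal]\label{lem:gain}
Take the generators of $\Sigma_{\ell,L}$, and let $\kappa>0$. If $V\in C^2(\R^d)$ is bounded and $\beta V-\cL^1V\ge\kappa r_L-g$ for a periodic $g\ge0$, then
\begin{equation}\label{eq:gain0}
V\ge\kappa U_L+0.24\,\kappa/\beta-C_0\|g\|_{L^d(Q)} .
\end{equation}
In particular, for each $\kappa\le1/5$ there is $\ell(\kappa)\ge12$ such that, for all $L>\ell(\kappa)$, the optimal value of $\cP(\ell(\kappa),L,\kappa)$ satisfies
\begin{equation}\label{eq:gain}
V^*\ge\kappa U_L+0.22\,\kappa/\beta\quad\text{on }\R^d .
\end{equation}
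\end{lemma}

\begin{lemma}[Nearly uniform policies have nearly zero action gap]\label{lem:flat}
Fix $\ell\ge12$ and $0<\kappa\le1/5$, and let $L_i,R_i\to\infty$. Suppose that $\cP_i\in\cC_d(2000)$ coincides with $\cP(\ell,L_i,\kappa)$ on the ball $B_{R_i}$. Let $V_i$ be the value in $\cP_i$ of a policy $1+ac_i$, where $c_i\to0$ locally in measure. Then $V_i\to\kappa U_\infty$ locally uniformly, and $\Gamma[V_i]\to0$ locally in measure.
\end{lemma}

No bound on derivatives of $c_i$ is assumed. The policies may be arbitrary, and even optimal, on a set of vanishing measure that contains the whole support of the initial advantage.

\section{Lower bounds}\label{sec:lower}

\subsection{The policy gradient flow}

\begin{theorem}[Exact worst-case rate of the flow]\label{thm:flow}
\leavevmode
\begin{enumerate}
\item[(i)] For every $d$, $\Lambda$ and $\cP\in\cC_d(\Lambda)$, the flow \eqref{eq:flow} has a unique global solution, and
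\[
0\le V^*-V^\tau\le\frac{\log2}{\beta}\,\frac{\lambda}{e^{\lambda\tau}-1}\quad\text{on }\R^d,\qquad\tau>0 .
\]
\item[(ii)] Let $d\ge3$. There is $\vartheta>0$, depending only on $\lambda$, such that for every $\tau\ge1/\lambda$ some periodic problem in $\cC_d(2000)$ satisfies
\[
V^*-V^\tau\ge\frac{\vartheta}{5\beta}\,\frac{\lambda}{e^{\lambda\tau}-1}\quad\text{on }\R^d .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The policy $\pi^\tau$ is optimal for the larger entropy weight $T=\lambda/(1-e^{-\lambda\tau})$, which gives (i). For (ii), we choose rewards whose optimal value at weight $T$ is zero. Lowering the weight to $\lambda$ then releases a running reward proportional to $(T-\lambda)(r_L+6)$ outside a small set. Lemma \ref{lem:gain} turns this into a gap of order $T-\lambda$.
\end{proof}

\begin{remark}
For a fixed periodic problem, $T\mapsto W_{1/T}$ is smooth by the implicit function theorem. Formula \eqref{eq:tangent} below shows that $V^*-V^\tau$ is a second-order Taylor remainder of this map, so it is $O(e^{-2\lambda\tau})$. Part (ii) shows that no part of this improvement is uniform. Since $\mathcal E(0)\le2/\beta$ at the uniform policy, it also rules out any bound $Ce^{-\lambda'\tau}\mathcal E(0)$ on $\cC_d(2000)$ with $\lambda'>\lambda$.
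\end{remark}

\subsection{Discrete policy optimization}

\begin{theorem}[Explicit methods have no rate]\label{thm:discrete}
Let $d\ge3$.
\begin{enumerate}
\item[(i)] For all $N$ and $M$ there is a periodic problem in $\cC_d(2000)$ on which every $M$-explicit sequence satisfies
\begin{equation}\label{eq:main}
V^*(s)-V^{(n)}(s)\ge\frac1{25\beta},\qquad 0\le n\le N,
\end{equation}
at every state $s$.
\item[(ii)] There is a single problem in $\cC_d(2000)$ such that, for all $N$ and $M$, some state $s$ satisfies \eqref{eq:main} for every $M$-explicit sequence.
\item[(iii)] For the problem in (ii) and any sequence $\delta_n\to0$, there are $\rho_0$ and $n_0$ such that the iterates \eqref{eq:npg}, with any steps $\dta_n\in[0,1/\lambda]$, satisfy
\[
J[\pi^*]-J[\pi^{(n)}]\ge\delta_n,\qquad n\ge n_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Fix $N$ and let the depth $L$ tend to infinity. If the first $n$ policies tend to the uniform policy in measure, their action gaps tend to zero in measure by Lemma \ref{lem:flat}. By \eqref{eq:explicit}, the next policy also tends to the uniform one. All $N$ values therefore stay close to $\kappa U_L$, and \eqref{eq:gain} applies. For (ii), we place problems of increasing depth on large disjoint balls.
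\end{proof}

On the problem in (ii), the flow converges exponentially in the supremum norm, while \eqref{eq:npg} does not converge in that norm for any bounded step sequence. By (i), the discrete estimate in \eqref{eq:source} cannot hold on $\cC_d(2000)$ with a threshold depending only on $d,\beta,\lambda$. This remains so if $(1-\lambda\dta)^n$ is replaced by any sequence tending to zero.

\begin{remark}
A scalar analogue is $\dot x=|x|^{1/2}+\epsilon$ with $x(0)=0$. Its solution is at least $\tau^2/4$ for every $\epsilon>0$. Yet any fixed number of Euler steps of bounded size remains near zero as $\epsilon\to0$.
\end{remark}

\subsection{The error floor}

In the parametrized update of \cite{HQZZ}, one has $\theta^{(n+1)}=\theta^{(n)}+\dta\,w^{(n)}$. We take an exact critic, and we let $w^{(n)}$ be the on-policy least-squares fit of the advantage by the score. The only error is then
$\ve_{\rm bias}^{(n)}=w^{(n)}\cdot\nabla_\theta\log\pi^{(n)}-A^{\pi^{(n)}}$.

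\begin{theorem}[The off-policy term is necessary]\label{thm:floor}
Let $d\ge3$, $0<\ve_1\le1$ and $\ve_2>0$. There are a periodic problem in $\cC_d(2000)$ and a smooth family $(\pi^\theta)_{\theta\in\R}$, uniform at $\theta=0$ and optimal at $\theta=1$, with the following property. For every $\rho_0$, $\dta$ and $n$, the iterates started at $\theta=0$ have Fisher information at least $1/2$ and satisfy
\[
\Bigl|\iint\ve_{\rm bias}^{(n)}\,\pi^*\,\rd\nu\,\rd\rho^{\pi^*}\Bigr|\le\ve_1,\qquad
\iint|\ve_{\rm bias}^{(n)}|^2\,\pi^{(n)}\,\rd\nu\,\rd\rho^{\pi^{(n+1)}}\le\ve_2,\qquad
J[\pi^*]-J[\pi^{(n)}]\ge\frac{\ve_1}{25\beta}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The squared advantage of the uniform policy is at most $81^L$ and is supported in $\Omega_{L-1}$. By \eqref{eq:Z}, this set has occupancy $O(100^{-L})$. If the score vanishes on it, the iteration does not move.
\end{proof}

In particular, the uniform policy can have an arbitrarily small mean-square advantage and a gap of $1/(25\beta)$. Uniform ellipticity and full action coverage do not give gradient domination with any uniform modulus.

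\subsection{Dimension two}

\begin{proposition}[The lower bounds fail in the plane]\label{prop:plane}
For every $\Lambda$ there are $C,\gamma>0$, depending only on $\Lambda,\beta,\lambda$, such that every periodic problem in $\cC_2(\Lambda)$ has the following properties.
\begin{enumerate}
\item[(i)] The flow satisfies $V^*-V^\tau\le Ce^{-(1+\gamma)\lambda\tau}$.
\item[(ii)] Soft policy iteration satisfies $V^*-V^{(n)}\le Cn^{-\gamma}$ for $n\ge1$.
\item[(iii)] If $\rho_0$ is uniform on $Q$, the uniform policy $\pi$ satisfies $V^*-V^\pi\le C\bigl(\iint|A^\pi|^2\rd\nu\,\rd\rho^\pi\bigr)^\gamma$.
\end{enumerate}
\end{proposition}

The reason is that planar equations satisfy a $W^{2,p}$ estimate with $p>2$ under ellipticity alone. This prevents the advantage from concentrating.

\section{Conclusion}

With controlled covariance in dimension three or more, convergence of the policy gradient flow gives no guarantee for its explicit discretizations. The flow has the optimal uniform rate $e^{-\lambda\tau}$, while explicit methods have none. Any iteration bound for them, and any error floor in terms of on-policy errors alone, must use more than ellipticity and bounded rewards. Our results do not determine the best rate under a fixed Lipschitz bound on the coefficients. We have also not tried to minimize the ellipticity ratio.

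\appendix
\section{Appendix}

\subsection{Elliptic estimates}\label{app:tools}

In this subsection $\cL=\mathsf a:\nabla^2$, where $\mathsf a$ is measurable and $I_d\preceq\mathsf a\preceq\Lambda I_d$. Constants depend only on $d,\Lambda,\beta$ and any displayed radius.

\begin{lemma}[Maximum principle]\label{lem:abp}
Let $\varsigma=\beta/(2d\Lambda)$, let $v\in C^2(\R^d)$ be bounded, and let $g\ge0$. If $\beta v-\cL v\le g$ on $B_R(x)$, then
\begin{equation}\label{eq:abp-loc}
v(x)\le\frac{\sup_{B_R(x)}v^+}{1+\varsigma R^2}+C_R\|g\|_{L^d(B_R(x))}.
\end{equation}
Put $R_0=(3/\varsigma)^{1/2}$ and $\omega(s)=2^{-|s|/R_0}$. If $\beta v-\cL v\le g$ on $\R^d$, then
\begin{equation}\label{eq:abp-w}
\sup\omega v^+\le C\|\omega g\|_{L^d(\R^d)} .
\end{equation}
If, in addition, $g$ is periodic, then
\begin{equation}\label{eq:abp-per}
\sup v\le C_0\|g\|_{L^d(Q)} .
\end{equation}
\end{lemma}

\begin{proof}
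The function $\varphi(s)=1+\varsigma|s-x|^2$ satisfies $\beta\varphi-\cL\varphi\ge0$. Apply the Aleksandrov maximum principle \cite[Theorem 9.1]{GT} to $v-\varphi\sup_{B_R(x)}v^+/(1+\varsigma R^2)$, which is nonpositive on $\partial B_R(x)$. This gives \eqref{eq:abp-loc}.

Now take $R=R_0$. Since $\omega(x)\le2\omega$ on $B_{R_0}(x)$, we get $\sup\omega v^+\le\frac12\sup\omega v^++2C_{R_0}\|\omega g\|_{L^d}$, which proves \eqref{eq:abp-w}. For periodic $g$ we have $\|\omega g\|_{L^d}\le C\|g\|_{L^d(Q)}$. Translating an arbitrary point to the origin gives \eqref{eq:abp-per}.
\end{proof}

The case $g=0$ is the comparison principle for bounded functions. We use three further known results.

\begin{enumerate}
\item[(E1)] \emph{Classical solvability.} For a problem in $\cC_d(\Lambda)$, equations \eqref{eq:eval} and \eqref{eq:hjb} have bounded smooth solutions. On each ball, the functions $W_u$ are bounded in some $C^{2,\alpha}$, uniformly in $u$. This is the Schauder and Evans--Krylov theory \cite[Chapters 6 and 17]{GT}. For \eqref{eq:hjb}, including the uniformity in $u$, see also \cite[Theorem 2.1(i)]{WZ}.

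\item[(E2)] \emph{The $W^{2,\epsilon}$ estimate} (\cite{lin}, \cite[Section 7.1]{CC}). There is $q>0$ with the following property. If $v\in C^2$, $g$ is continuous and $\cL v\le g$ on $B_{2R}(x)$, then for all $t>0$,
\[
\bigl|\{s\in B_R(x):\nabla^2v(s)\not\succeq-tI_d\}\bigr|\le C_R\,t^{-q}\bigl(\|v\|_{L^\infty(B_{2R}(x))}+\|g\|_{L^d(B_{2R}(x))}\bigr)^q .
\]

\item[(E3)] \emph{The planar estimate.} If $d=2$, there is $p\in(2,4]$ such that $\|v\|_{W^{2,p}(Q)}\le C\|\beta v-\cL v\|_{L^p(Q)}$ for all smooth periodic $v$. This is the estimate of \cite{camp}, whose Cordes condition always holds in the plane, combined with \eqref{eq:abp-per}.
\end{enumerate}
By comparison, the solutions in (E1) are unique, and they are periodic when the data are. Comparison also gives $|V^\pi|\le(1+\lambda)/\beta$, $|W_u|\le1/\beta$ and $V^\pi\le V^*$.

\subsection{The construction}

We work in $\R^3$. For $d>3$, all functions are taken independent of the remaining variables, and $\frac12\Sigma$ is extended by the identity. Boxes are closed and parallel to the axes. We write $\sH v=(\partial_{11}v,\partial_{22}v,\partial_{33}v)$, and inequalities between vectors are componentwise. Our covariances are diagonal, so only $\sH v$ matters.

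\begin{lemma}[Splitting]\label{lem:split}
Let $K$ be a box, $i\in\{1,2,3\}$ and $\delta>0$. Let $p_l>0$ be finitely many proportions with sum one, and let $y_l\in\R^3$ be increments with $\sum_lp_ly_l=0$. There are $\Phi\in C_c^\infty(\operatorname{int}K;\R^3)$ and finitely many disjoint boxes in $\operatorname{int}K$, each carrying a label $l$, such that:
\begin{enumerate}
\item[(a)] the boxes with label $l$ have total volume at least $(1-\delta)p_l|K|$;
\item[(b)] near each box with label $l$, we have $\partial_{ii}\Phi=y_l$ and $\partial_{jj}\Phi=0$ for $j\ne i$;
\item[(c)] everywhere, $|\Phi|\le\delta$, $|\partial_{jj}\Phi|\le\delta$ for $j\ne i$, and $\partial_{ii}\Phi$ is within $\delta$ of the convex hull of the $y_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the $1$-periodic step function that equals $y_l$ on an interval of length $p_l$, and mollify it at a small scale. The result has mean zero, so it equals $\varphi''$ for a smooth periodic $\varphi$. Let $\zeta\in C_c^\infty(\operatorname{int}K;[0,1])$ equal one near a box that fills almost all of $K$. Set $\Phi(s)=\zeta(s)\varrho^2\varphi(s_i/\varrho)$.

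Then $\partial_{ii}\Phi=\zeta\varphi''(s_i/\varrho)+O(\varrho)$, while $\Phi$ and $\partial_{jj}\Phi$, $j\ne i$, are $O(\varrho^2)$. The convex hull contains $0$, so it contains $\zeta\varphi''$. This gives (c) for small $\varrho$. For (a) and (b), intersect the inner box with slightly shrunken slabs on which $\varphi''(s_i/\varrho)=y_l$.
\end{proof}

To \emph{split} a box along axis $i$ means to add such a $\Phi$ to a triple of functions.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:medium}}]
Everything is constructed in the unit cube and extended periodically. All splittings use $\delta\le1/100$.

\emph{Step 1: generation zero.} Start from $(U,G,Z)=0$. Split the unit cube along axis $2$, with equal proportions and increments $\pm(1,\frac12,1)$. Split each box with sign $+$ along axis $3$, with equal proportions and increments $\pm(-1,1,1)$. Call the result $(U_0,G_0,Z_0)$, and let $\Omega_0$ be the union of the boxes that received the sign $+$ twice. Near these boxes,
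\[
\sH U_0=(0,1,-1),\qquad \sH G_0=(0,\tfrac12,1),\qquad \sH Z_0=(0,1,1).
\]
On the boxes that received a sign $-$, the vector $\sH G_0$ is $(0,-\frac12,0)$ or $(0,\frac12,-1)$, so $2\Delta G_0=-1$. Let $E_{-1}$ be the complement of $\Omega_0$ and these boxes. Put $f=-2\Delta U_0$. Then $|f|\le4+12\delta\le4.5$, and $f=0$ near $\Omega_0$.

\emph{Step 2: the inductive step.} The set $\Omega_j$ is a union of disjoint boxes, finitely many per period, called cores of generation $j$. The induction hypothesis is that near each core, after a permutation of the axes,
\begin{equation}\label{eq:ind}
\sH U_j=9^j(m,1,-1),\qquad
\sH G_j\le t\,\sH U_j+7.5^j(1,1,1),\qquad
\sH Z_j\ge100^j(0,1,1).
\end{equation}
Here $m$ and $t$ are constants attached to the core, with $|m|\le1$ and $|t|\le3-3(5/6)^j$. For $j=0$ this holds with $m=t=0$.

On such a core we split the normalized triple $\bigl(9^{-j}U,\ 7.5^{-j}(G-tU),\ 100^{-j}Z\bigr)$. Denote the images of its components under $\sH$ by $X,Y,P$. Initially $X=(m,1,-1)$, $Y\le(1,1,1)$ and $P\ge(0,1,1)$. First split along axis $1$ as follows:
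\[
\begin{array}{l|c|c|c|c|c}
 &\text{proportion}&\text{increment of }(X_1,Y_1,P_1)&X=&Y\le&P\ge\\ \hline
\text{gate}&1/2&(-m,-2,-500)&(0,1,-1)&(-1,1,1)&(-500,1,1)\\
\iota=1&1/4+m/18&(9-m,2,500)&(9,1,-1)&(3,1,1)&(500,1,1)\\
\iota=-1&1/4-m/18&(-9-m,2,500)&(-9,1,-1)&(3,1,1)&(500,1,1)
\end{array}
\]
On the boxes with $\iota=-1$, exchange the names of axes $2$ and $3$. Then $X=\iota(9,1,-1)$ in both cases, and the bounds on $Y$ and $P$ are unchanged. Split all boxes with $\iota=\pm1$ along axis $3$:
\[
\begin{array}{l|c|c|c|c|c}
 &\text{proportion}&\text{increment of }(X_3,Y_3,P_3)&X=&Y\le&P\ge\\ \hline
\text{wall}&10/11&(4\iota/5,-11/10,-10)&\iota(9,1,-1/5)&(3,1,-1/10)&(500,1,-9)\\
\text{new core}&1/11&(-8\iota,11,100)&\iota(9,1,-9)&(3,1,12)&(500,1,101)
\end{array}
\]
In both tables the increments have mean zero. This defines $(U_{j+1},G_{j+1},Z_{j+1})$, the gates and walls of generation $j$, and the cores of generation $j+1$. Near a new core,
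\[
Y\le(3,1,12)=-\tfrac\iota2X+(7.5,\,1.5,\,7.5).
\]
Reorder the axes so that axis $2$ comes first and the axis on which $X$ equals $9$ comes second. Then \eqref{eq:ind} holds for $j+1$, with $m'=\iota/9$ and $t'=t-\frac\iota2(5/6)^j$. Moreover, $|t'|\le3-\frac52(5/6)^j=3-3(5/6)^{j+1}$.

\emph{Step 3: choice of the tolerances.} Let $E_j$ be the part of $\Omega_j$ not covered by $\Omega_{j+1}$ or by the gates and walls of generation $j$. Its volume per period is at most $2\delta$, and the same is true of $E_{-1}$. Later steps change nothing outside $\Omega_{j+1}$.

By Lemma \ref{lem:split}(c), $|\sH G_{j+1}|+|\sH Z_{j+1}|\le K_j$ on $E_j$, where $K_j$ does not depend on the value of $\delta$ used at this stage. Set
\[
\psi=\sum_{j\ge-1}10^4(1+K_j)\one_{E_j}.
\]
At stage $j\ge-1$, choose $\delta$ so small that the $j$th term has $L^d(Q)$ norm at most $2^{-j-2}\eta$, and that $U,G,Z$ change by at most $2^{-j-2}\eta$. The gates occupy at least two fifths of every core, so $|\Omega_j\cap Q|\le(3/5)^j$. This proves (i) and (ii). In addition, for $k>j$ and every $\alpha\in[1,2000]^3$,
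\begin{equation}\label{eq:bad}
1+|\alpha\cdot\sH G_k|+|\alpha\cdot\sH Z_k|\le\psi\quad\text{on }E_j .
\end{equation}

\emph{Step 4: the covariance.} Fix $L>\ell\ge12$. We define $\frac12\Sigma_{\ell,L}(s,a)=\operatorname{diag}\alpha(s,a)$. On the following pairwise disjoint closed sets we prescribe $\alpha$, in the coordinates attached to each box:
\[
\begin{array}{l|l}
\text{complement of }\operatorname{int}\Omega_0&(2,2,2)\\
\text{walls of generation }j<L&(1,1,50)\\
\text{gates of generation }j<\ell&(3,1,1)\\
\text{gates of generation }\ell\le j<L&(3,\ 1000-999a,\ 1000-999a)\\
\text{cores of generation }L&(1,\ 3+a,\ 3+m)
\end{array}
\]
Use the same vectors on small disjoint neighborhoods of these sets, with the neighborhood of each box inside its parent core. There $\alpha\cdot\sH U_L=-f$ in the first four cases. In the last case, $\alpha\cdot\sH U_L=a9^L$ and $f=0$.

Every remaining point lies in $E_j\cap\operatorname{int}\Omega_0$ for some $0\le j<L$. By Lemma \ref{lem:split}(c), the vector $x=9^{-j}\sH U_L$ at that point is, up to a permutation, within $1/100$ in each entry of
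\[
(y,1,-1)\ \text{ with }|y|\le9,\qquad\text{or}\qquad\pm(9,1,-y)\ \text{ with }\tfrac15\le y\le9 .
\]
Hence the point has a neighborhood, disjoint from the closed sets above, on which all entries of $x$ lie in $(-10,10)$ and $x_i>1/6$, $x_{i'}<-1/6$ for fixed indices $i,i'$. On this neighborhood take
\[
\alpha=(1,1,1)+\frac{30}{x_i}\,e_i+\frac{30+x_1+x_2+x_3}{|x_{i'}|}\,e_{i'} .
\]
This field is smooth, takes values in $[1,361]^3$, and satisfies $\alpha\cdot\sH U_L=0=-f$.

Combine all the local choices by a smooth periodic partition of unity. The result takes values in $[1,2000]^3$ and agrees with the table on the listed closed sets. It depends on $a$ only inside $\Omega_\ell$. It satisfies \eqref{eq:U}, where $\chi$ is the sum of the partition functions attached to the cores of generation $L$.

\emph{Step 5: proof of \eqref{eq:G}.} By \eqref{eq:U}, $\cL^1U_L\ge-f$ everywhere. Outside $\Omega_L$ it therefore suffices to show $\cL^1G_L\le-1+\psi$. On the sets $E_j$ with $j<L$, this follows from \eqref{eq:bad}. On the boxes of Step 1 with a sign $-$, we have $\cL^1G_L=2\Delta G_0=-1$.

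On a gate or wall of generation $j<L$, we have $\alpha\cdot X=0$, and hence $\cL^1G_L=7.5^j\,\alpha(s,1)\cdot Y$. This is at most $-1$, because
\[
(3,1,1)\cdot(-1,1,1)=-1,\qquad(1,1,50)\cdot(3,1,-\tfrac1{10})=-1 .
\]
On a core of generation $L$, the entries of $\alpha(s,1)$ sum to at most $9$. Using \eqref{eq:ind} and $|t|\le3$,
\[
\cL^1\bigl(U_L-\tfrac14G_L\bigr)\ge\bigl(1-\tfrac t4\bigr)9^L-\tfrac94\,7.5^L\ge\tfrac14\,7.5^L\bigl(1.2^L-9\bigr)\ge\tfrac14,
\]
since $L\ge13$ and $1.2^{13}>10$.

\emph{Step 6: proof of \eqref{eq:Z}.} Outside $\Omega_k$ we have $U_k=U_L$, so $\cL^0U_k+f=0$. On $\Omega_k$ we have $f=0$, and \eqref{eq:ind} gives $|\cL^0U_k|\le6000\cdot9^k$ and $\cL^0Z_k\ge100^k$.

On gates and walls of generation $\ell\le j<k$, we have $\cL^0Z_k\ge0$, because
\[
(3,1000,1000)\cdot(-500,1,1)=500,\qquad(1,1,50)\cdot(500,1,-9)=51 .
\]
On $E_j$ with $\ell\le j<k$, use \eqref{eq:bad}. Outside $\Omega_\ell$ we have $Z_k=Z_\ell$, so $C_\ell=10^4\sup|\sH Z_\ell|$ suffices.
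\end{proof}

\subsection{Proof of the main results}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:gain}}]
Let $v=\kappa\bigl(U_L-\frac14(G_L+\eta)+\frac1{4\beta}\bigr)-V$. By \eqref{eq:G} and $G_L+\eta\ge0$,
\[
\beta v-\cL^1v\le\kappa(\beta U_L+f+\psi)-\kappa r_L+g=\kappa\psi+g .
\]
Hence $v\le C_0\kappa\eta+C_0\|g\|_{L^d(Q)}$ by \eqref{eq:abp-per}. Since $G_L+\eta\le2\eta$ and $(\frac12+C_0)\eta\le0.01/\beta$, this gives \eqref{eq:gain0}.

For the optimal value, test \eqref{eq:hjb} with $c=1$ on $\Omega_\ell$ and $c=0$ elsewhere. The generator does not depend on the action outside $\Omega_\ell$, so
$\beta V^*-\cL^1V^*\ge\kappa r_L-\lambda\one_{\Omega_\ell}$.
Choose $\ell(\kappa)$ with $C_0\lambda|\Omega_{\ell(\kappa)}\cap Q|^{1/d}\le0.02\,\kappa/\beta$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:flat}}]
All generators are those of $\cP_i$.

\emph{Step 1: convergence of the values.} Fix $k\ge\ell$, and take $i$ so large that $L_i\ge k$. Set $\mu_k=10^4(9/100)^k$ and
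\[
v_\pm=\pm(V_i-\kappa U_k)+\mu_kZ_k .
\]
On $B_{R_i}$, equation \eqref{eq:eval} gives
\[
\beta v_\pm-\cL^{c_i}v_\pm=\pm\Bigl[\kappa\beta(U_{L_i}-U_k)+\kappa(f+\cL^{c_i}U_k)-\lambda h(c_i)\Bigr]+\mu_k\bigl(\beta Z_k-\cL^{c_i}Z_k\bigr).
\]
The functions $U_k$ and $Z_k$ are smooth, periodic and independent of $i$. On the right side, replacing $\cL^{c_i}$ by $\cL^0$ and dropping $\lambda h(c_i)$ therefore costs at most $C'_k|c_i|$, with $C'_k$ independent of $i$.

By \eqref{eq:Z} and Proposition \ref{prop:medium}(ii), the remaining bracket is at most $10^4\,9^k\one_{\Omega_k}=\mu_k100^k\one_{\Omega_k}$ in absolute value. The second inequality in \eqref{eq:Z} cancels this term. Outside $B_{R_i}$, the left side is bounded independently of $i$, again by \eqref{eq:eval}. After enlarging $C'_k$, we obtain on $\R^d$
\[
\beta v_\pm-\cL^{c_i}v_\pm\le\mu_k(1+C_\ell+\psi)+C'_k\bigl(|c_i|+\one_{\{|s|\ge R_i\}}\bigr).
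\]
The last term is bounded and tends to zero locally in measure. Its product with $\omega$ therefore tends to zero in $L^d(\R^d)$. By \eqref{eq:abp-w} and $|Z_k|\le\eta$,
\[
\limsup_{i\to\infty}\ \sup\omega|V_i-\kappa U_k|\le C\mu_k,
\]
with $C$ independent of $k$. Letting $k\to\infty$ shows that $V_i\to\kappa U_\infty$ locally uniformly.

\emph{Step 2: convergence of the action gaps.} Let $B_{2R}(x)$ be disjoint from some $\Omega_k$. For large $i$, this ball lies in $B_{R_i}$ and avoids $\Omega_{L_i-1}$. Put $w_i=V_i-\kappa U_{L_i}$. On the ball, \eqref{eq:U} gives $\cL^aU_{L_i}=-f$ for both actions, so
\[
\cL^{c_i}w_i=\beta w_i+\lambda h(c_i),\qquad \Gamma[V_i]=\tfrac12(\cL^1-\cL^{-1})w_i .
\]
By Step 1, $w_i\to0$ uniformly on the ball, and $h(c_i)\to0$ in $L^d$ there. Applying (E2) to $w_i$ and $-w_i$ shows that $\nabla^2w_i\to0$ in measure on $B_R(x)$. The same then holds for $\Gamma[V_i]$. Countably many such balls $B_R(x)$ cover the complement of the null set $\bigcap_k\Omega_k$, which finishes the proof.
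\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:flow}}]
Put $u=u(\tau)=(1-e^{-\lambda\tau})/\lambda$. Then $u'(\tau)=1-\lambda u$ and $1/u-\lambda=\lambda/(e^{\lambda\tau}-1)$. Equation \eqref{eq:hjb} can be written as
\begin{equation}\label{eq:hjb2}
\beta W_u=\cL^0W_u+r^0+F(u,\Gamma[W_u]),\qquad F(u,y)=u^{-1}\log\cosh(uy),
\end{equation}
where $\partial_yF=\tanh(uy)$ and $\partial_uF=u^{-2}h(\tanh(uy))$. Let $c_u=\tanh(u\Gamma[W_u])$.

\emph{Step 1: dependence on $u$.} By comparison,
\begin{equation}\label{eq:lip}
|W_{\tilde u}-W_u|\le|\tilde u^{-1}-u^{-1}|\,\beta^{-1}\log2 .
\end{equation}
With (E1), this gives $W_{\tilde u}\to W_u$ in $C^2_{\rm loc}$ as $\tilde u\to u$. The quotient $v=(W_{\tilde u}-W_u)/(\tilde u-u)$ solves $\beta v-\cL^{\tilde c}v=\tilde g$, where $\tilde c$ and $\tilde g$ are averages of $\partial_yF$ and $\partial_uF$ along a segment.

These two functions are uniformly bounded and have uniform local H\"older bounds. They converge locally uniformly to $c_u$ and $u^{-2}h(c_u)$. By Schauder estimates and uniqueness, $v$ converges in $C^2_{\rm loc}$ to the bounded solution $\dot W_u\ge0$ of
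\[
\beta\dot W_u-\cL^{c_u}\dot W_u=u^{-2}h(c_u).
\]

\emph{Step 2: existence and the upper bound.} Define $z^0=0$ and $z^\tau=u\Gamma[W_u]$ for $\tau>0$. Since $\beta W_u-\cL^{c_u}W_u=r^{c_u}-u^{-1}h(c_u)$, the value of this policy is
\begin{equation}\label{eq:tangent}
V^\tau=W_u+(u^{-1}-\lambda)\,u^2\dot W_u .
\end{equation}
Consequently, for $\tau>0$,
\[
\partial_\tau z^\tau=(1-\lambda u)\Bigl(\Gamma[W_u]+\tfrac u2(\cL^1-\cL^{-1})\dot W_u\Bigr)=\Gamma[V^\tau]-\lambda z^\tau .
\]
By (E1), $z^\tau$ is continuous in $\tau\ge0$ in a H\"older norm on each ball. Schauder estimates and uniqueness then give continuity of $V^\tau$ in $C^2_{\rm loc}$. Thus $z^\tau$ solves \eqref{eq:flow}. Finally, $V^\tau\ge W_u$ by \eqref{eq:tangent}, and \eqref{eq:lip} with $\tilde u=1/\lambda$ gives the upper bound.

\emph{Step 3: uniqueness.} Any solution satisfies $(\partial_\tau+\lambda)\log\pi^\tau(a|\cdot)=r^a+\cL^aV^\tau-\beta V^\tau$, with $\log\pi^0=0$. Integrating,
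\[
\log\pi^\tau(a|\cdot)=u\bigl(r^a+\cL^a\bar V-\beta\bar V\bigr),\qquad
\bar V=\frac1u\int_0^\tau e^{-\lambda(\tau-t)}V^t\,\rd t .
\]
The normalization of $\pi^\tau$ says that the bounded function $\bar V$ solves \eqref{eq:hjb2}. Hence $\bar V=W_u$ and $z^\tau=u\Gamma[W_u]$.

\emph{Step 4: the lower bound.} Let $\tau\ge1/\lambda$, so that $T=1/u\in(\lambda,2\lambda)$. Set
\[
\bar c=1-e^{-1/(2\lambda)},\qquad \vartheta=h(\bar c)/11,\qquad \kappa=(T-\lambda)\vartheta .
\]
We use the covariance $\Sigma_{\ell,L}$ with $L=\ell+1$ and $\ell$ large. Let $\zeta$ be a smooth periodic cutoff with values in $[0,1]$, equal to $0$ on $\Omega_\ell$ and to $1$ outside $\Omega_{\ell-1}$. With $h^{-1}$ the inverse of $h$ on $[0,1]$, define
\[
c=\zeta\,h^{-1}\bigl(\vartheta(r_L+6)\bigr),\qquad r(s,a)=T\log(1+ac(s)).
\]
Since $1\le r_L+6\le11$, the function $c$ is smooth with values in $[0,\bar c]$. In particular, $|r|\le1$.

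For $c'\in[-1,1]$, the quantity $r^{c'}-Th(c')$ is $-T$ times the relative entropy of $1+ac'$ with respect to $1+ac$. Hence $W_u=0$, and $\pi^\tau=1+ac$ by Step 2. This policy has generator $\cL^0$, because $c=0$ on $\Omega_\ell$. Its running reward is
\[
r^c-\lambda h(c)=(T-\lambda)h(c)\le\kappa(r_L+6),
\]
with equality outside $\Omega_{\ell-1}$. Since $\beta U_L-\cL^0U_L=r_L$, comparison gives $V^\tau\le\kappa U_L+6\kappa/\beta$.

Now test the equation for $V^*$ with $c'=1$ on $\Omega_\ell$ and $c'=c$ elsewhere. This gives
\[
\beta V^*-\cL^1V^*\ge\kappa(r_L+6)-(11\kappa+1+\lambda)\one_{\Omega_{\ell-1}} .
\]
Apply \eqref{eq:gain0} to $V^*-6\kappa/\beta$. For $\ell$ large, we obtain $V^*-V^\tau\ge\kappa/(5\beta)$, which is (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:discrete}}]
Take $\kappa=1/5$ and $\ell=\ell(\kappa)$. Then \eqref{eq:gain} reads $V^*\ge\kappa U_L+0.044/\beta$, and $0.044>1/25$.

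\emph{Step 1: explicit sequences do not move.} Fix $N$ and $M$, and let $\cP_i$ be as in Lemma \ref{lem:flat}. We claim that
\begin{equation}\label{eq:stuck}
\sup\ \max_{n\le N}\ \|V_i^{(n)}-\kappa U_{L_i}\|_{L^\infty(Q)}\longrightarrow0,
\end{equation}
where the supremum is over all $M$-explicit sequences for $\cP_i$. It suffices to prove convergence for an arbitrary choice of one such sequence for each $i$.

We have $c_i^{(0)}=0$. Suppose that $c_i^{(m)}\to0$ locally in measure for all $m\le n$, where $n<N$. By Lemma \ref{lem:flat}, $g_i=\max_{m\le n}|\Gamma[V_i^{(m)}]|$ tends to zero locally in measure. For a lattice cube $Q'$ and $\delta,H>0$, condition \eqref{eq:explicit} and Markov's inequality give
\[
\bigl|Q'\cap\{|c_i^{(n+1)}|>\delta\}\bigr|\le\frac{M}{\log(1+H)}+\bigl|Q'\cap\{g_i>\delta/H\}\bigr| .
\]
Let $i\to\infty$ and then $H\to\infty$. By induction, $c_i^{(n)}\to0$ locally in measure for every $n\le N$. The first conclusion of Lemma \ref{lem:flat} now gives \eqref{eq:stuck}.

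\emph{Step 2: proof of (i).} Take $\cP_i=\cP(\ell,\ell+i,\kappa)$. For large $i$, \eqref{eq:stuck} and \eqref{eq:gain} give \eqref{eq:main} on $Q$. The set of $M$-explicit sequences for a periodic problem is invariant under integer translations. Hence \eqref{eq:main} holds on $\R^d$.

\emph{Step 3: proof of (ii).} Choose $x_i\in\mathbb Z^d$ so that the balls $B_{2i}(x_i)$, $i\ge1$, are disjoint. Let $\zeta_i\in C_c^\infty(B_{2i}(x_i);[0,1])$ equal one on $B_i(x_i)$. Define the pair $(\Sigma,r)$ by
\[
\cP=\sum_i\zeta_i\,\cP(\ell,\ell+i,\kappa)+\Bigl(1-\sum_i\zeta_i\Bigr)(2I_d,0).
\]
The sum is locally finite and the constraints are convex, so $\cP\in\cC_d(2000)$. The translate $\cP_i=\cP(\cdot+x_i)$ coincides with $\cP(\ell,\ell+i,\kappa)$ on $B_i$. Thus \eqref{eq:stuck} applies to it.

Let $\tilde V_i$ and $\tilde c_i$ be the optimal value and the maximizer for $\cP(\ell,\ell+i,\kappa)$, and let $V^*$ be the optimal value of $\cP$. By \eqref{eq:hjb}, the function $v=\tilde V_i-V^*(\cdot+x_i)$ satisfies $\beta v-\cL^{\tilde c_i}v\le0$ on $B_i$. Then \eqref{eq:abp-loc} and \eqref{eq:gain} give
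\[
V^*(x_i)\ge\kappa U_{\ell+i}(0)+\frac{0.044}\beta-\frac{2}{\beta(1+\varsigma i^2)} .
\]
Together with \eqref{eq:stuck}, this proves \eqref{eq:main} at $s=x_i$ for all large $i$.

\emph{Step 4: proof of (iii).} Replacing $\delta_n$ by $\sup_{m\ge n}|\delta_m|$, we may assume that it is nonnegative and nonincreasing. Let $y_N$ be a state given by (ii) for $N$ and $M=1/\lambda$. Choose $n_0$ with $25\beta\delta_{n_0}\le1$. Build $\rho_0$ by placing mass $25\beta(\delta_N-\delta_{N+1})$ at $y_N$ for each $N\ge n_0$, and the remaining mass at the origin. Since $V^*\ge V^{(n)}$ everywhere, for $n\ge n_0$ we get
\[
J[\pi^*]-J[\pi^{(n)}]\ge\sum_{N\ge n}(\delta_N-\delta_{N+1})=\delta_n .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:floor}}]
Take $\kappa=\ve_1/5$, $\ell=\ell(\kappa)$ and the problem $\cP(\ell,L,\kappa)$, with $L\ge\ell+2$ to be chosen. Let $\rho$ and $A=a\kappa9^L\chi$ be the occupancy measure and the advantage of the uniform policy.

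\emph{Step 1: occupancy of the cores.} For a policy $\pi=1+ac$ and a smooth periodic $v$, It\^o's formula gives
\begin{equation}\label{eq:res}
\int(\beta v-\cL^cv)\,\rd\rho^\pi=\beta\int v\,\rd\rho_0 .
\end{equation}
Solving $\beta v-\cL^0v=g$ and using \eqref{eq:abp-per}, we get $|\int g\,\rd\rho|\le\beta C_0\|g\|_{L^d(Q)}$ for smooth periodic $g$. By duality, the projection of $\rho$ to the torus has a density in $L^{d/(d-1)}$ of norm at most $\beta C_0$. Hence $\int\psi\,\rd\rho\le\beta C_0\eta$.

Integrate the second inequality in \eqref{eq:Z} against $\rho$, and use \eqref{eq:res} with $v=Z_k$. This yields
\begin{equation}\label{eq:occ}
100^k\rho(\Omega_k)\le2\beta\eta+\beta C_0\eta+C_\ell\le1+C_\ell,\qquad\ell\le k\le L .
\end{equation}

\emph{Step 2: the iteration is stationary.} Let $\varphi$ be smooth and periodic, equal to $0$ on $\Omega_{L-1}$ and to $1$ outside $\Omega_{L-2}$. Define $\pi^\theta$ by
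\[
z^\theta=\theta\varphi+\theta^2(z^*-\varphi).
\]
The score at $\theta=0$ is $a\varphi(s)$. By \eqref{eq:occ}, the Fisher information $\int\varphi^2\rd\rho$ is at least $1/2$ for large $L$. Since $\varphi\chi=0$, the least-squares coefficient is $w=0$. Thus every iterate is the uniform policy, and $\ve^{(n)}_{\rm bias}=-A$.

\emph{Step 3: the three bounds.} By \eqref{eq:occ},
\[
\iint|A|^2\,\rd\nu\,\rd\rho\le(1+C_\ell)\,81^L\,100^{1-L},
\]
which is at most $\ve_2$ for large $L$, uniformly in $\rho_0$. Next, $A=\kappa(r_L+\cL^aU_L-\beta U_L)$. Applying \eqref{eq:res} to $\pi^*$ and $v=U_L$,
\[
\Bigl|\iint A\,\pi^*\,\rd\nu\,\rd\rho^{\pi^*}\Bigr|=\kappa\Bigl|\int r_L\,\rd\rho^{\pi^*}-\beta\int U_L\,\rd\rho_0\Bigr|\le5\kappa=\ve_1 .
\]
Finally, by \eqref{eq:gain}, the gap is at least $0.22\,\kappa/\beta\ge\ve_1/(25\beta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:plane}}]
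All functions below are periodic, all norms are taken on $Q$, and $p$ is the exponent in (E3). We take for $\gamma$ the smallest of the exponents obtained.

\emph{Step 1: the flow.} The values are uniformly bounded, so we may assume $\lambda\tau\ge1$. Subtracting two copies of \eqref{eq:hjb2} shows that $V^*-W_u$ solves a linear equation with right side at most $Ce^{-\lambda\tau}$ in absolute value. By (E3), $\|V^*-W_u\|_{W^{2,p}}\le Ce^{-\lambda\tau}$ and $\|V^*\|_{W^{2,p}}\le C$. Hence $\|z^\tau-z^*\|_{L^p}\le Ce^{-\lambda\tau}$.

By \eqref{eq:eval} and \eqref{eq:hjb},
\[
(\beta-\cL^{c_u})(V^*-V^\tau)=\lambda\,\mathrm{KL}(\pi^\tau\|\pi^*).
\]
This relative entropy is a Bregman divergence of $\log\cosh$. It is therefore at most $2\min\{|z^\tau-z^*|,|z^\tau-z^*|^2\}\le2|z^\tau-z^*|^{p/2}$. Now \eqref{eq:abp-per} gives $V^*-V^\tau\le Ce^{-p\lambda\tau/2}$.

\emph{Step 2: a bound by the Bellman residual.} For a periodic policy $\pi$, let
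\[
g^\pi=\max_{|c|\le1}\{\cL^cV^\pi+r^c-\lambda h(c)\}-\beta V^\pi\ge0 .
\]
By (E3), $\|g^\pi\|_{L^p}\le C$. With $c^*=\tanh z^*$ we have $(\beta-\cL^{c^*})(V^*-V^\pi)\le g^\pi$. Hence $V^*-V^\pi\le C\|g^\pi\|_{L^2}$ by \eqref{eq:abp-per}.

Let $1+ac'$ be any periodic policy, and let $v\ge0$ solve $\beta v-\cL^{c'}v=g^\pi$. By (E3), $v$ is bounded and Lipschitz with uniform constants. Thus $\xi:=\|v\|_{L^\infty}\le C\|v\|_{L^1}^{1/3}$. If $\xi=0$, then $g^\pi=0$. Otherwise, apply (E2) to the inequality $\cL^{c'}v\le\beta v$ with $t=\xi^{1/2}$. It gives $g^\pi\le\beta\xi+2\Lambda\xi^{1/2}$ outside a subset of $Q$ of measure at most $C\xi^{q/2}$. On that subset we use H\"older's inequality and the $L^p$ bound. We conclude that, for some $\gamma'>0$,
\begin{equation}\label{eq:holder}
V^*-V^\pi\le C\|g^\pi\|_{L^2}\le C\|v\|_{L^1}^{\gamma'} .
\end{equation}

\emph{Step 3: proof of (ii) and (iii).} For soft policy iteration, take $\pi=\pi^{(m)}$ and $c'=c^{(m+1)}$. Then $v=V^{(m+1)}-V^{(m)}$, so the values increase. They are uniformly bounded, so some $m<n$ has $\|v\|_{L^1}\le C/n$. By \eqref{eq:holder}, $V^*-V^{(n)}\le V^*-V^{(m)}\le Cn^{-\gamma'}$.

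For the uniform policy, $g^\pi=\lambda\log\cosh(\Gamma[V^\pi]/\lambda)\le|A^\pi|^2/(2\lambda)$. Take $c'=0$. With $\rho_0$ uniform on $Q$, identity \eqref{eq:res} gives $\|v\|_{L^1}=\beta^{-1}\int g^\pi\,\rd\rho^\pi$. Then \eqref{eq:holder} proves (iii).
\end{proof}

\end{document}
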